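# WHEN DOES OUTER LINEARIZATION CONVERGE IN CAPACITY ASSIGNMENT?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Humes [5] applied outer linearization, with one cut per iteration, to capacity assignment under concave costs, and showed that cluster points are stationary. We ask which systems of delay constraints force the whole sequence to converge.

Let the costs be separable, concave, increasing, unbounded and $C^1$, let the delays be strictly convex and $C^1$, and let the admissible delay vectors form a down-closed polytope $Q$. If every efficient edge of $Q$ changes only two delays, then every run converges. Neither unicity nor a Łojasiewicz inequality is needed. This covers one average delay constraint, nested constraints and all polymatroids. Conversely, if some efficient edge changes three or more delays, then a sum of rescaled and merged copies of $Q$ carries a non-convergent run, with six $M/M/1$ channels and $C^\infty$ costs. Even under one constraint, a run can have infinite length.

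## 1. Introduction

We study the capacity assignment problem (CAP) in its cost minimization form:

"Given flows $\bar f_i\ge0$, find capacities $c_i>\bar f_i$, $i=1,\dots,m$, that minimize $D(c)=\sum_i d_i(c_i)$ subject to $(t_1(c_1),\dots,t_m(c_m))\in Q$."

The standing assumptions are:

(A1) $d_i$ is concave, increasing and unbounded on $[0,\infty)$, and $C^1$ on $(\bar f_i,\infty)$;

(A2) $t_i$ is a strictly convex, decreasing $C^1$ bijection of $(\bar f_i,\infty)$ onto $(0,\infty)$;

(A3) $Q\subset R^m_+$ is a polytope that contains a positive vector and is down-closed, i.e., $0\le u'\le u\in Q$ implies $u'\in Q$.

Thus a concave function is minimized under convex constraints, which is case (f) of [5]. The example treated there has a single delay constraint. The method replaces $D$ by its tangent at the current point and solves the resulting convex problem. Humes shows that cluster points are stationary when the multipliers are bounded. He obtains optimality under a unicity condition, which amounts to convexity of the cost as a function of the delays.

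Without that condition there may be whole curves of stationary points, and the sequence could drift along them forever. Whether this can happen turns out to depend on the edges of $Q$.

**Definition 1.1)** An edge of $Q$ is *efficient* if it is the set of maximizers over $Q$ of $\langle\pi,\cdot\rangle$ for some $\pi>0$. We call $Q$ *polybasic* if the direction of every efficient edge has just two nonzero entries. ■

The name is borrowed from [4], where supports of size at most two are required of all edges. The set $\{u\ge0\mid\sum w_iu_i\le T\}$, with $w>0$, is polybasic. So is every polymatroid [12]. In particular, one may bound the total delay of each member of a family of channel sets, any two of which are nested or disjoint.

**Definition 1.2)** A polytope is *pooled from* $Q$ if it contains a positive vector and has the form $L_1Q+\dots+L_JQ$, where each column of each matrix $L_j$ has one positive entry and zeros elsewhere. The number of rows is arbitrary. ■

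In words, several delay budgets of type $Q$ are handed out to the channels at fixed conversion rates and added up. Pooled polytopes satisfy (A3), and $Q$ is one of them.

We prove, under (A1)–(A3), that the method converges whenever $Q$ is polybasic (theorem 2.4). We also prove that it converges on every polytope pooled from $Q$ only if $Q$ is polybasic (theorem 3.2).

The method is an instance of the DC algorithm. The general theorems on convergence of its whole sequence assume a Kurdyka–Łojasiewicz inequality and proceed by proving finite length ([6], [7]; see also [1], [3]). That route is closed here, since the length can be infinite (fact 3.3).

The closest result I know without such an assumption is Pego's theorem [10], reproved by Park and Pego [9]. It gives convergence of bounded solutions of a separable gradient flow on a single hyperplane, with a locally Lipschitz, piecewise $C^1$ gradient, by way of Sard's theorem. Here time is discrete, gradients are only continuous, and there may be arbitrarily many constraints, whose active set changes along the run.

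Three ideas are borrowed. The functions $K_\ell$ of section 2 are discrete counterparts of the Lyapunov functions of Novick-Cohen and Pego [8] and Plotnikov [11]. The last step of lemma 2.3 adapts the choice of an extremal cluster point made in [9]. Slow drift along a curve of equilibria also drives the infinite-dimensional counterexamples of [9].

## 2. Convergence of the method

We take the delays $u_i=t_i(c_i)$ as variables and write $\hat c_i=t_i^{-1}$, which is strictly convex, decreasing and $C^1$.

**Method 2.1)** Given a positive $u^1\in Q$, let $u^{k+1}$ minimize $\sum_i d_i'(\hat c_i(u_i^k))\,\hat c_i(u_i)$ over the positive $u\in Q$. ■

The minimizer exists and is unique. It is characterized by the fact that it maximizes $\langle\pi^k,\cdot\rangle$ over $Q$, where

$$\pi_i^k=d_i'(\hat c_i(u_i^k))\,|\hat c_i'(u_i^{k+1})|>0. \tag{1}$$

We ignore the stopping test of [5], which holds exactly when the sequence has become constant.

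**Fact 2.2)** The sequence stays in a compact subset of the open orthant, and $u^{k+1}-u^k\to0$.

**Proof:** Concavity and $\langle\pi^k,u^{k+1}-u^k\rangle\ge0$ give

$$D(c^k)-D(c^{k+1})\ge\sum_i d_i'(c_i^k)\left[\hat c_i(u_i^k)-\hat c_i(u_i^{k+1})-\hat c_i'(u_i^{k+1})(u_i^k-u_i^{k+1})\right]\ge0.$$

So the capacities are bounded above, and $Q$ bounds the delays above. The brackets tend to zero, and strict convexity gives the second claim. ■

The core of the argument is a statement about sequences. For $w>0$ and $S\subset\{1,\dots,m\}$, put $wu(S)=\sum_{i\in S}w_iu_i$.

**Lemma 2.3)** Let $A_i,B_i$ be continuous functions on compact intervals $J_i$, with $A_i$ strictly increasing and $B_i$ nondecreasing. Let $u^k\in\prod J_i$ satisfy $u^{k+1}-u^k\to0$, and put

$$\sigma_i=A_i-B_i,\qquad s_i^k=A_i(u_i^{k+1})-B_i(u_i^k).$$

Suppose that for every cluster point $\bar u$ there are $w>0$, $\varepsilon>0$ and numbers $\mu(S)$ such that, for all large $k$ with $|u^k-\bar u|\le2\varepsilon$,

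(i) $wu^k(S)\ge\mu(S)$ for every $S$;

(ii) $wu^{k+1}(S)=\mu(S)$ for every $S$ of the form $\{i\mid s_i^k-\sigma_i(\bar u_i)>\ell\}$, $\ell\in R$.

Then $\{u^k\}$ converges.

**Proof:** Suppose not, and fix a cluster point $\bar u$. Adding constants to the $B_i$, assume $\sigma_i(\bar u_i)=0$. Decrease $\varepsilon$ so that infinitely many iterates are farther than $\varepsilon$ from $\bar u$.

Choose $k_n\to\infty$ with $u^{k_n}\to\bar u$, and let $l_n$ be the first later index with $|u^{l_n}-\bar u|>\varepsilon$. Call $\{u^k\mid k_n\le k\le l_n\}$ the $n$-th *excursion*. Passing to a subsequence, $u^{l_n}\to\hat u$ and the excursions converge in the Hausdorff metric to a compact set $\Gamma$. As the steps tend to zero, $\Gamma$ is connected and $|\hat u-\bar u|=\varepsilon$. Its projections $\Gamma_i$ are closed intervals, possibly points.

Call $S$ *tight* at $u$ if $wu(S)=\mu(S)$, and put $S_\ell(u)=\{i\mid\sigma_i(u_i)>\ell\}$. Let $u^j\to u\in\Gamma$ along a subsequence, so that $s_i^{j-1}\to\sigma_i(u_i)$. If $\ell$ differs from all the $\sigma_i(u_i)$, then (ii) shows that

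$$S_\ell(u)\text{ is tight at }u^j\text{ for large }j. \tag{2}$$

So $S_\ell(u)$ is tight at $u$. The latter holds for every $\ell$, since a slight increase of $\ell$ does not change $S_\ell(u)$.

*(a) A descent function for each level.* Define

$$K_\ell(u)=\sum_iw_i\int_{\bar u_i}^{u_i}\mathbf 1[\sigma_i(v)>\ell]\,dv .$$

For any $u,u'$ and $S$,

$$K_\ell(u')-K_\ell(u)=\sum_iw_i\int_{u_i}^{u_i'}\big(\mathbf 1[\sigma_i(v)>\ell]-\mathbf 1[i\in S]\big)dv+wu'(S)-wu(S). \tag{3}$$

Apply this to a step of a late excursion, with $S=\{i\mid s_i^k>\ell\}$. By monotonicity of $A_i$ and $B_i$,

$$u_i^k<v<u_i^{k+1}\Rightarrow\sigma_i(v)<s_i^k,\qquad u_i^{k+1}<v<u_i^k\Rightarrow\sigma_i(v)>s_i^k .$$

Hence each integrand has constant sign and each oriented integral is $\le0$. The last difference in (3) is $\le0$ by (i) and (ii). Thus $K_\ell(u^{k+1})\le K_\ell(u^k)$. The inequality is strict if, for some $i$, the numbers $\sigma_i(u_i^k)$ and $\sigma_i(u_i^{k+1})$ lie strictly on opposite sides of $\ell$.

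*(b) Each $\sigma_i$ vanishes on $\Gamma_i$.* A continuous function of bounded variation takes almost every value only finitely often [2]. So for almost every $\ell$, all the sets $\sigma_i^{-1}(\ell)$ are finite, and $\ell$ differs from $0$, from every $\sigma_i(\hat u_i)$ and from every $\sigma_i(u_i^k)$. Fix such an $\ell$.

Partition $J_i$ into finitely many cells: the points of $\sigma_i^{-1}(\ell)$ and the components of the complement. If $u,u'\in\Gamma$ have their coordinates in the same cells, then (3) with $S=S_\ell(u)=S_\ell(u')$ gives $K_\ell(u)=K_\ell(u')$. So $K_\ell$ takes finitely many values on the connected set $\Gamma$, and is therefore constant there.

The same use of (3), together with (2), gives the exact equalities

$$K_\ell(u^{k_n})=K_\ell(\bar u)=K_\ell(\hat u)=K_\ell(u^{l_n})\quad\text{for large }n.$$

By (a), $K_\ell$ is constant along these excursions, so no $\sigma_i(u_i^k)$ crosses $\ell$ during them. Hence $\sigma_i\le\ell$ on $\Gamma_i$ if $\ell>0$, and $\sigma_i\ge\ell$ on $\Gamma_i$ if $\ell<0$. Now let $\ell\to0$ from both sides.

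*(c) A conserved quantity.* Consider the finitely many conditions "$S$ is tight at $u$", "$u_i=\min\Gamma_i$" and "$u_i=\max\Gamma_i$". Choose $a\in\Gamma$ satisfying as few of them as possible. Take $\delta<\varepsilon/2$ such that every condition failing at $a$ fails throughout the closed ball of radius $2\delta$ around $a$. By minimality, all points of $\Gamma$ in this ball satisfy the same conditions as $a$. Let $I$ be the set of $i$ for which $a_i$ is interior to $\Gamma_i$.

One of $\bar u,\hat u$ is farther than $\delta$ from $a$. In the $n$-th excursion, start at an iterate that tends to $a$ as $n\to\infty$, and move forward or backward until the distance from $a$ first exceeds $\delta$. Along a subsequence, the other ends of these stretches tend to some $b\in\Gamma$ with $|b-a|=\delta$. Put $y_i=w_i(b_i-a_i)$. Then $y_i=0$ for $i\notin I$, and $\sum_{i\in S}y_i=0$ for every $S$ tight at $a$.

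For a step within a late stretch, the sets $\{i\mid s_i^k>\ell\}$ are tight at $u^{k+1}$, hence at $a$. The vector $s^k$ is a linear combination of their indicators, so $\langle s^k,y\rangle=0$. For $i\in I$, part (b) gives $s_i^k=A_i(u_i^{k+1})-A_i(u_i^k)$. Summing over the stretch and letting $n\to\infty$,

$$\sum_{i\in I}w_i(b_i-a_i)\big(A_i(b_i)-A_i(a_i)\big)=0 .$$

This is impossible, since $b\ne a$ and each $A_i$ is strictly increasing. ■

**Theorem 2.4)** Under (A1)–(A3), if $Q$ is polybasic, every sequence generated by method (2.1) converges to a Kuhn–Tucker stationary point of (CAP).

**Proof:** Put $A_i=-\log|\hat c_i'|$ and $B_i=\log(d_i'\circ\hat c_i)$. These have the monotonicity required in (2.3), and $\pi_i^k=e^{-s_i^k}$.

Let $\bar u$ be a cluster point, let $w_i=e^{-\sigma_i(\bar u_i)}$, and let $F$ be the face of $Q$ maximizing $\langle w,\cdot\rangle$. For $\pi$ near $w$, all maximizers of $\langle\pi,\cdot\rangle$ lie in $F$. If $k$ is large and $u^k$ is near $\bar u$, then $\pi^{k-1}$ and $\pi^k$ are near $w$, so $u^k,u^{k+1}\in F$. With $\mu(S)=\min_{u\in F}wu(S)$, condition (i) holds.

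Each edge of $F$ is exposed by a small perturbation of $w$, so it is efficient. It is also orthogonal to $w$. In the coordinates $x_i=w_iu_i$, it is therefore parallel to some $e_i-e_j$.

Put $\tilde s_i=s_i^k-\sigma_i(\bar u_i)$ and $S=\{i\mid\tilde s_i>\ell\}$. The point $u^{k+1}$ maximizes $\sum e^{-\tilde s_i}x_i$ over $F$, so it is a convex combination of maximizing vertices. An edge leaving such a vertex in the direction $e_i-e_j$ has $\tilde s_i\ge\tilde s_j$, so $\sum_{i\in S}x_i$ does not decrease along it. Each of these vertices therefore minimizes $wu(S)$ over $F$, and (ii) follows.

By (2.2) and (2.3), the sequence converges. Passing to the limit in the characterization (1) shows that the limit is stationary. ■

The lemma also applies outside (CAP).

**Corollary 2.5)** Let $P$ be a polytope whose edges are parallel to vectors $e_i-e_j$, such as a simplex $\{u\ge0\mid\sum u_i=1\}$ or a submodular base polytope. Let $G_i,H_i$ be convex $C^1$ functions on $R$, with $G_i$ strictly convex. Then the DC algorithm

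$$u^{k+1}=\arg\min_{u\in P}\sum_i\big(G_i(u_i)-H_i'(u_i^k)u_i\big)$$

converges from every starting point. In particular, projected gradient on $P$ with constant step $\alpha\le1/L$ converges for every objective $\sum f_i(u_i)$ with $L$-Lipschitz $f_i'$.

**Proof:** The steps tend to zero as in (2.2). Take $A_i=G_i'$, $B_i=H_i'$ and $w_i=1$, and let $F$ be the face minimizing $\sum\sigma_i(\bar u_i)u_i$. Near $\bar u$, late iterates lie in $F$ and $u^{k+1}$ minimizes $\langle\tilde s,\cdot\rangle$ over $F$. The edge argument above gives (i) and (ii). For projected gradient, take $G_i(v)=v^2/2$ and $H_i=G_i-\alpha f_i$. ■

## 3. Two examples and a converse

In this section the delays are of $M/M/1$ type, $u_i=1/(c_i-\bar f_i)$. If we write $d_i'(c_i)=u_i^2h_i(u_i)^2$, then (1) becomes

$$u_i^{k+1}=u_i^k\,h_i(u_i^k)\big/\sqrt{\pi_i^k}. \tag{4}$$

A positive $C^\infty$ function $h_i$, given on a compact interval where $(uh_i)'>0$, comes from a strictly concave $C^\infty$ cost satisfying (A1). So it suffices to construct the $h_i$ locally.

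The first example has channels $0,\dots,5$. Fix $0\le\omega_0<\omega_1<\omega_2<\omega_3$ and put

$$u^*=(1,1,1,1,\tfrac12,\tfrac12),\qquad\pi^*=(1+\omega_0,\dots,1+\omega_3,1,1),$$

$$V=\Big\{a\ \Big|\ \sum_{i\le3}a_i=0,\ \ \sum_{i\le3}\omega_ia_i+a_4+a_5=0\Big\}.$$

The vectors of $V^\perp$ have the form $\pi_i=\lambda_1+\omega_i\lambda_2$ for $i\le3$, and $\pi_4=\pi_5=\lambda_2$.

**Lemma 3.1)** For any neighborhood of $(u^*,\pi^*)$, there are strictly concave $C^\infty$ costs satisfying (A1), and a solution $(u^k,\pi^k)$ of (4) in that neighborhood, such that $u^k\in u^*+V$, $\pi^k\in V^\perp$, and $\{u^k\}$ does not converge.

**Proof:** Channels $0$ to $3$ will have a curve of stationary points, along which they drift when $\lambda_2\ne1$. Channels $4$ and $5$ will act as a clock that keeps reversing the drift.

*(a) The first four channels.* Since $\omega_1$ is a convex combination of the other $\omega_i$ with positive coefficients, we can choose $\gamma_1>0>\gamma_0,\gamma_2,\gamma_3$ with $|\gamma_i|\ge1$ and $\sum\gamma_i=\sum\omega_i\gamma_i=0$. Choose $\beta_i$ with $\sum\beta_i\omega_i^j=0$ for $j=0,1,2$ and $\sum\beta_i\omega_i^3=-1$. Define

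$$\varphi_i(1+\omega_i+s)=1+\gamma_is+\beta_is^3,$$

and let $h_i^2$ be the local inverse of $\varphi_i$, near $u_i=1$. Then $(u^2h_i^2)'(1)=2(1+\omega_i)+1/\gamma_i>0$. Moreover,

$$\sum_{i\le3}\varphi_i(\lambda_1+\omega_i\lambda_2)=4-(\lambda_2-1)^3. \tag{5}$$

*(b) A reduced map.* Put $U=u_4+u_5$. The vector $v=(u_0,\dots,u_3,U)$ lies in a three-dimensional affine space $\Lambda$ through $v^*=(1,1,1,1,1)$. For small $\eta$, define $v^+=\Phi(v,\eta)$ by

$$u_i^+=u_ih_i(u_i)/\sqrt{\lambda_1+\omega_i\lambda_2},\qquad U^+=U(1+\eta)/\sqrt{\lambda_2},$$

where $\lambda$ near $(1,1)$ is determined by $v^+\in\Lambda$. The Jacobian of these two equations in $\lambda$ is negative definite, so $\Phi$ is smooth near $(v^*,0)$.

On the directions of $\Lambda$, use the inner product $[a,a']=2\sum(1+\omega_i)a_ia_i'+2a_Ua_U'$ and its norm. The derivative $M$ of $\Phi(\cdot,0)$ at $v^*$ satisfies

$$[Ma,a']=[a,a']+\sum_{i\le3}a_ia_i'/\gamma_i.$$

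Since $a_1=-(a_0+a_2+a_3)$ and $\gamma_1=|\gamma_0|+|\gamma_2|+|\gamma_3|$, Cauchy–Schwarz gives $-\sum a_i^2/\gamma_i\ge0$, with equality only on multiples of $\gamma=(\gamma_0,\dots,\gamma_3,0)$. This form is also at most $[a,a]/2$. So $M$ is self-adjoint, fixes $\gamma$, and has norm $1-5b$ on $\gamma^\perp$, for some $b\in(0,1/5)$.

Write $v=v^*+z\gamma+y$ with $y\perp\gamma$. The implicit function theorem gives smooth functions $W(z,\eta)\perp\gamma$ and $G(z,\eta)$ such that

$$y=W(z,\eta)\ \Rightarrow\ \Phi(v,\eta)=v+G(z,\eta)\gamma .$$

At the origin, $W$, $\partial_zW$ and $G$ vanish. At a point with $y=W(z,\eta)$ we have $U^+=U$, so $\lambda_2=(1+\eta)^2$, and

$$h_i(u_i)^2=(\lambda_1+\omega_i\lambda_2)(1+G\gamma_i/u_i)^2 .$$

Apply $\varphi_i$, sum over $i$, and use (5). As $(z,\eta)\to0$, this gives

$$G=\frac{((1+\eta)^2-1)^3}{2\sum(1+\omega_i)\gamma_i^2+o(1)}. \tag{6}$$

Thus $G$ has the sign of $\eta$ and is of exact order $|\eta|^3$. For $\eta=0$ these points have $u_i=\varphi_i(\lambda_1+\omega_i)$, and hence $U=1$.

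Put $r=y-W(z,\eta)$, and let $\eta^+$ be the parameter at the next step. Expand $\Phi$ around $v-r$. If $\zeta>0$ is small enough, then for $|z|\le4\zeta$ and $|r|,|\eta|,|\eta^+|\le\zeta$,

$$|z^+-z-G|\le b|r|,\qquad|U^+-U|\le C|r|,$$

$$|r^+|\le(1-3b)|r|+\tfrac12|G|+C|\eta^+-\eta|. \tag{7}$$

For the last estimate, use $|y^+-W(z,\eta)|\le(1-4b)|r|$ and $|\partial_zW|\le b$. Comparing with $\eta=0$, the deviation $\rho=y-W(z,0)$ satisfies

$$|\rho^+|\le(1-3b)|\rho|+C|\eta|,\qquad|U-1|\le C|\rho|,\qquad|r|\le|\rho|+C|\eta|. \tag{8}$$

Fix $\zeta$, as small as the prescribed neighborhood requires.

*(c) The clock.* Fix smooth $\chi,\psi:(0,1)\to[0,1]$ with compact supports, such that $\psi=1$ on some interval and $\chi=1$ near the support of $\psi$. Let $\chi_n,\psi_n$ be their affine rescalings to $I_n=(\frac1{n+1},\frac1n]$, extended by zero. For a large $n_0$ and parameters $\nu_n\in(0,1]$, define, for $x>0$,

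$$Y(x)=\sum_{n\ge n_0}(-1)^ne^{-2n}\chi_n(x),\qquad\kappa(x)=e^{-1/x}\Big(1-\sum_{n\ge n_0}(1-\nu_n)\psi_n(x)\Big).$$

Extended by zero to $x\le0$, both are $C^\infty$ and flat at $0$, uniformly in the $\nu_n$. Below, constants do not depend on $n$, $n_0$ or the $\nu_n$.

Put $x'=\frac12-u_4$, $x''=u_5-\frac12$ and $x=\frac12-u_4/U$. Both $x'$ and $x''$ are within $|U-1|$ of $x$. Define

$$h_4(u_4)=1+Y(x')+\kappa(x'),\qquad h_5(u_5)=1+Y(x'').$$

Near $\frac12$ these satisfy $(uh)'>0$. Recursion (4) now reads $v^+=\Phi(v,\eta)$, where

$$\eta=(\tfrac12-x)(Y+\kappa)(x')+(\tfrac12+x)Y(x''),$$

$$x-x^+=\frac{\frac14-x^2}{1+\eta}\,\big(\kappa(x')+Y(x')-Y(x'')\big).$$

Start at $v=v^*$ and $x=1/n_0$. We claim that, as long as $|z|\le3\zeta$, the number $x$ decreases, stays positive, and $|\rho|\le x^3$.

Suppose $x\in I_n$ and $|\rho|\le x^3$. Then $x',x''$ are within $Cn^{-3}$ of $x$, while $I_n$ has length of order $n^{-2}$. So they meet no bump other than the $n$-th, and $|\eta|\le Ce^{-n}$. If $\psi_n(x')\ne0$, then $Y(x')=Y(x'')$. Otherwise $\kappa(x')\ge e^{-n-2}$, while $|Y(x')|,|Y(x'')|\le e^{-2n}$. In both cases $|Y(x')-Y(x'')|\le\kappa(x')/2$, so

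$$\kappa(x')/10\le x-x^+\le\kappa(x')\le Ce^{-n},\qquad\eta=Y(x')+O(x-x^+). \tag{9}$$

By (8), $|\rho^+|\le(1-3b)x^3+Ce^{-n}\le(x^+)^3$, which proves the claim. It also follows that $|r|$ and $|z^+-z|$ are at most $Cn^{-3}$.

As a function of $(x,U)$ in this region, $\eta$ has a Lipschitz constant that tends to zero as $n_0\to\infty$. So the last term in (7) is at most $(x-x^+)+b|r|$. With $G_0=G(z,Y(x'))$, relations (7) and (9) give, for either sign $\varsigma=\pm1$,

$$\varsigma(z^+-z)-(|r^+|-|r|)\ge\varsigma G_0-\tfrac12|G_0|-C(x-x^+). \tag{10}$$

From now on let $\varsigma=(-1)^n$, so that $\varsigma G_0=|G_0|$ by (6). Summing (10) over consecutive steps that start in $I_n$,

$$\varsigma(z_l-z_k)\ge\tfrac12\sum_{k\le j<l}|G_{0,j}|-Cn^{-2}. \tag{11}$$

If $\nu_n=1$, then $|G_0|\le C(x-x^+)$, and (10) with both signs gives $|z_l-z_k|\le Cn^{-2}$.

*(d) Choice of the $\nu_n$.* Suppose the earlier parameters have been chosen so that $-2\zeta\le\varsigma z\le0$ at the first iterate in $I_n$. This holds for $n=n_0$, and that iterate does not depend on $\nu_j$ for $j\ge n$. By (11), $\varsigma z>-3\zeta$ while $x\in I_n$.

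Follow the sequence from that iterate. Let $\mathcal A$ be the set of $\nu_n$ for which $\varsigma z$ exceeds $\zeta$ while $x>\frac1{n+1}$. Let $\mathcal B$ be the set for which $x$ drops below $\frac1{n+1}$, with $\varsigma z<2\zeta$ up to and including that moment.

- Both sets are open in $(0,1]$, because finitely many iterates depend continuously on $\nu_n$.
- They cover $(0,1]$. Indeed, if $\nu_n\notin\mathcal A$, then $x$ crosses $I_n$ in finitely many steps by (9), and each step changes $z$ by at most $Cn^{-3}$.
- $1\in\mathcal B$, by the remark after (11).
- Every small enough $\nu_n$ lies in $\mathcal A$. Otherwise $x'$ would traverse the interval where $\psi_n=1$, with $x$ decreasing by at most $\nu_n$ per step. The number of these steps tends to infinity as $\nu_n\to0$. Each has $|G_0|\ge e^{-6n}/C$, so (11) would contradict $\varsigma z\le\zeta$.

As $(0,1]$ is connected, we can choose $\nu_n\in\mathcal A\cap\mathcal B$. Then (11) gives $\zeta/2\le(-1)^nz\le2\zeta$ at the first iterate in $I_{n+1}$, and the induction continues. Hence $z$, an affine function of $u$, does not converge. ■

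**Theorem 3.2)** For $Q$ satisfying (A3), the following are equivalent:

(i) $Q$ is polybasic;

(ii) on every polytope pooled from $Q$, and for all costs and delays satisfying (A1) and (A2), every sequence generated by method (2.1) converges;

(iii) the same holds for six $M/M/1$ channels with strictly concave $C^\infty$ costs.

**Proof:** Write $Q(\pi)$ for the face maximizing $\langle\pi,\cdot\rangle$. The face of $\sum L_jQ$ exposed by $\pi>0$ is $\sum L_jQ(L_j^T\pi)$, and $L_j^T\pi>0$. If this face is a segment, it is parallel to the image under some $L_j$ of an efficient edge of $Q$. Since $L_j$ cannot increase the number of nonzero entries of a vector, pooling preserves polybasicity. So (i) implies (ii), by (2.4). Clearly (ii) implies (iii).

Suppose (i) fails. Then some edge $Q(p)$, with $p>0$, has a direction $a$ with at least three nonzero entries. Changing the sign and scale of $a$, we may assume that at least two of the numbers $p_ja_j$ are positive, and that the positive ones sum to $1$. The others then sum to $-1$. Let $\vartheta=p_{j_0}a_{j_0}\in(0,1)$ be one of the positive numbers. In lemma (3.1) take $\omega_i=\vartheta^{-i}-1$, so that $\pi_i^*=\vartheta^{-i}$ for $i\le3$.

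Given an assignment $j\mapsto i(j)$ of the coordinates of $Q$ to the six channels, define $Le_j=(p_j/\pi^*_{i(j)})e_{i(j)}$. Then $L^T\pi^*=p$, so $\pi^*$ exposes in $LQ$ a segment with direction $La$. We use four assignments.

- For $i=0,1,2$, send $j_0$ to channel $i$, the other $j$ with $a_j>0$ to channel $4$, and the rest to channel $i+1$. Then $La=\vartheta^{i+1}(e_i-e_{i+1})+(1-\vartheta)e_4$.
- Send the $j$ with $a_j>0$ to channel $4$ and the rest to channel $5$. Then $La=e_4-e_5$.

These four vectors are independent and lie in $V$, so they span it. In the sum of the four polytopes $LQ$, the face exposed by $\pi^*$ therefore has direction space $V$.

Shrink this sum until some relative interior point $q$ of that face satisfies $q<u^*$. Then add the six intervals $[0,u_i^*-q_i]e_i$, each of which has the form $LQ$. The result $Q'$ is pooled from $Q$. Its face $Q'(\pi^*)$ has direction space $V$ and contains $u^*$ in its relative interior.

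Every $\pi\in V^\perp$ near $\pi^*$ is maximized over $Q'$ on the whole of this face. So the sequence of lemma (3.1), taken in a small enough neighborhood, is generated by method (2.1) on $Q'$. Hence (iii) fails. ■

The second example shows that the conclusion of (2.4) cannot be strengthened to finite length.

**Fact 3.3)** For $Q=\{u\in R^4_+\mid\sum u_i\le4\}$, there are strictly concave $C^\infty$ costs satisfying (A1) and a run with $\sum_k|u^{k+1}-u^k|=\infty$.

**Proof:** Call a smooth function of large $\tau$ *negligible* if it and all its derivatives are $O(\tau^{-N})$ for every $N$. As a function of $1/\tau$, it then extends by zero to a $C^\infty$ function.

Let $g(z)=e^{-1/z}$ for $z>0$, and $g(z)=0$ otherwise. Put $h_1(u)=e^{g(u-1)}$ and $h_2(u)=e^{g(1-u)}$, and

$$z(\tau)=\frac{2+\sin\tau}{\tau},\qquad R(\tau)=\log\frac{1+z}{1-z},\qquad\tau^+=\tau+e^{-2\tau}.$$

Define $\epsilon(\tau)$ by

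$$g\big(z+\epsilon(1+z)\big)-g\big(z-\epsilon(1-z)\big)=R(\tau^+)-R(\tau). \tag{12}$$

Divide (12) by $g(z)\ge e^{-\tau}$. The right side becomes negligible. For $|\epsilon|\le z^2$ and large $\tau$, the left side vanishes at $\epsilon=0$, has $\epsilon$-derivative at least $1$, and has all partial derivatives bounded by powers of $\tau$. So there is a unique solution in this range, and implicit differentiation shows that it is negligible.

Set

$$u_1=(1+z)(1+\epsilon),\quad u_2=(1-z)(1+\epsilon),\quad u_3=1-\tfrac1\tau,\quad u_4=1+\tfrac1\tau-2\epsilon,$$

so that $\sum u_i=4$. Put $\varrho(\tau)=u_1(\tau)h_1(u_1(\tau))/u_1(\tau^+)$. Then $\varrho-1$ is negligible, and (12) says that $u_2(\tau^+)=u_2(\tau)h_2(u_2(\tau))/\varrho(\tau)$.

For $i=3,4$, define $h_i(u_i(\tau))=\varrho(\tau)u_i(\tau^+)/u_i(\tau)$, which differs from $1$ by a negligible function. Both $u_3$ and $u_4$ are smooth functions of $1/\tau$ up to $0$, with nonzero derivative there. So $h_3$ and $h_4$ extend by the value $1$ to $C^\infty$ functions near $u=1$. All four $h_i$ satisfy $(uh_i)'>0$ near $1$.

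With $\tau_1$ large and $\tau_{k+1}=\tau_k^+$, the points $u(\tau_k)$ satisfy (4) with all prices equal to $\varrho(\tau_k)^2$, so they form a run. Along it, $u_1/u_2=(1+z)/(1-z)$ varies by an amount of order $1/n$ during the $n$-th period of the sine. The length is therefore infinite. ■

## 4. Conclusions

Concavity does more than reduce the number of cuts to one. It prevents a step from overshooting in any coordinate. When delay is exchanged between two channels at a time, this produces a descent function for every price level, and these functions leave no room for drift. Among classes of down-closed polytopes that are closed under pooling, the polybasic polytopes form the largest on which convergence is guaranteed.

The converse concerns the polytopes pooled from $Q$, and does not assert failure on each individual non-polybasic $Q$. Deciding convergence for a single such polytope remains open. Delay minimization under a cost budget, which falls under case (g) of [5], is not treated here. Finally, the limit in (2.4) is stationary and need not be optimal.
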